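\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\dc}{\delta_{\mathrm{causal}}}
\newcommand{\da}{\delta_{\mathrm{anticausal}}}
\newcommand{\Var}{\widehat{\mathrm{Var}}}
\newcommand{\Nat}{\mathcal{N}_{\mathrm{nat}}}
\newcommand{\ones}{\mathbf{1}}

\title{A Double-Counting Analysis of the Adaptation Speed of Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a causal and an anticausal model fit the same distribution, which an intervention then changes.
\citet{lepriol} compare how fast the two models adapt through the squared distance their parameters must travel.
For variables with $K$ categories, an intervention on the cause favors the causal model by a factor of at least $K$, while an intervention on the effect favors it only inside an explicit ball.
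Their proof converts the parameters of each model into those of the other.
We give a proof that needs no conversion.
Summing the squares of the table $\log(p/p^*)$ once by rows and once by columns compares the two distances under any distribution shift, and both results follow by substitution, with the exact center and radius.
The same likelihood ratio gives their inequality for normal variables without a matrix inversion.
\end{abstract}

\section{INTRODUCTION}

The law of a cause $X$ and an effect $Y$ can be stored as $p(x)p(y|x)$ or as $p(y)p(x|y)$.
The choice makes no difference to predictions, but it matters when the law changes and has to be learned again.
\citet{bengio} suggested that the causal factorization should recover sooner.
\citet{lepriol} related recovery time to a distance in parameter space, and showed that for categorical variables this distance supports the suggestion under interventions on the cause and can contradict it under interventions on the effect.
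These two statements, their Propositions~1 and~2, form the main theorem of that paper.

Most of their proof is spent changing direction.
A first lemma writes the anticausal conditional scores in terms of the causal parameters.
A second lemma applies the first in both directions and separates variables, to show that two tables of residuals coincide.
Each distance is then decomposed so that these residuals cancel.
For normal variables, the change of direction is redone with Schur complements.
This leads us to ask:

\medskip
\textit{Can the two distances be compared without expressing either model in terms of the other?}

\paragraph{Contributions.}
They can, if one starts from the likelihood ratio between the old and the new distribution, which is common to both models.
\begin{itemize}
\item We prove one identity for the difference of the two categorical distances, valid for every shift (Lemma~\ref{lem}). The term that cancels is a single sum written in two orders, so neither of the two lemmas above is needed.
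\item We obtain the full theorem by substituting each intervention into this identity. The factor-$K$ inequality comes with its exact remainder, and the squared radius is written as a sum of two squares.
\item We prove the inequality for normal variables by comparing the coefficients of two quadratic polynomials.
\end{itemize}

\section{RELATED WORK}

The closest work is that of \citet{lepriol}, to whom the three propositions below are due. Our contribution is the proof.
\citet{lin} extend the categorical results to a model with a third, sensitive variable, again starting from an explicit formula for the anticausal scores (their Lemma~B.3).
We know of no other proof.
\citet{scherrer} study the adaptation of causal models empirically, and \citet{schwabe} examine how the mix of interventions biases gradient-based causal discovery.

Our tools are classical.
Splitting a sum of squares into parts within and between groups is the basic step of the analysis of variance.
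Mean-zero scores are the centered log-ratios of \citet{aitchison}.
Row and column means of a table of logarithms underlie the orthogonal decomposition of probability tables of \citet{egozcue15}; see \citet{rendlova} for an account.
That Bayes' rule acts as a translation in logarithmic coordinates is also well known \citep{boogaart,egozcue18}, and it is the idea we use for normal variables.
No result of these works is assumed in the proofs.

\section{BACKGROUND}

We keep the setting of \citet{bengio} and \citet{lepriol}.

\paragraph{Interventions.}
A reference distribution $p$ on $(X,Y)$ is replaced by a transfer distribution $p^*$. A star marks every quantity computed from $p^*$. The two interventions are
\begin{align}
p^*(x,y)&=p^*(x)\,p(y|x) &&\text{(on the cause)},\label{eq:cause}\\
p^*(x,y)&=p(x)\,p^*(y) &&\text{(on the effect)}.\label{eq:effect}
\end{align}

\paragraph{Models.}
The causal parameter $\theta_\rightarrow$ lists the parameters of $p(x)$ and $p(y|x)$.
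The anticausal parameter $\theta_\leftarrow$ lists those of $p(y)$ and $p(x|y)$. We study
\[
\dc=\|\theta_\rightarrow-\theta^*_\rightarrow\|^2,\qquad
\da=\|\theta_\leftarrow-\theta^*_\leftarrow\|^2,\qquad
\Delta=\dc-\da .
\]

\paragraph{Adaptation.}
Start either categorical model at $p$ and run $T$ steps of averaged stochastic gradient descent on samples from $p^*$, with step size $\gamma/\sqrt T$.
The classical bound on the expected KL divergence is $(\delta/\gamma+4\gamma)/(2\sqrt T)$, where $\delta$ is that model's squared distance \citep[see][]{lepriol}.
The smaller $\delta$ thus carries the better guarantee.
This bound motivates the comparison and plays no part in its proof.

\section{CATEGORICAL VARIABLES}

\subsection{Definitions}

Let $X$ and $Y$ take values in $\{1,\dots,K\}$ with $K\ge2$. As in any softmax model, all probabilities are positive.
For $z\in\mathbb R^K$, write $\bar z$ for the mean of its entries and $z^\circ=z-\bar z\ones$ for its centered version.
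Centering is linear, sends constant vectors to zero, and satisfies
\begin{equation}\label{eq:var}
\|z^\circ\|^2=\|z\|^2-K\bar z^{\,2}.
\end{equation}
Logits are defined up to an additive constant, and like \citet{lepriol} we take them with mean zero. The \emph{score} of a probability vector $\pi$ is therefore $(\log\pi)^\circ$.
Let $s_X$, $s_Y$, $s_{Y|x}$, $s_{X|y}$ be the scores of the marginals and conditionals of $p$, with entries $s_x$, $s_y$, $s_{y|x}$, $s_{x|y}$. Then
\begin{align*}
\dc&=\|s_X-s_X^*\|^2+\sum_x\|s_{Y|x}-s^*_{Y|x}\|^2,\\
\da&=\|s_Y-s_Y^*\|^2+\sum_y\|s_{X|y}-s^*_{X|y}\|^2.
\end{align*}
The statements involve three more vectors, which depend on $p$ alone:
\[
m=\frac1K\sum_x s_{Y|x},\qquad n=\frac1K\sum_y s_{X|y},\qquad A(x)=\log\sum_y e^{s_{y|x}}.
\]
Note that $\log p(y|x)=s_{y|x}-A(x)$. The empirical variance of $A$ is $\Var[A]=\|A^\circ\|^2/K$.

\subsection{Distance after Intervention}

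One observation drives both results.
In the table $\log\bigl(p(x,y)/p^*(x,y)\bigr)$, the centered \emph{rows} are the displacements of the causal conditionals, and the centered \emph{columns} are the displacements of the anticausal conditionals.
By~\eqref{eq:var}, comparing them only requires the row means and the column means.
The proofs are in Appendix~\ref{app:cat}.

\paragraph{Intervention on the cause.}
Here the causal model is never farther from its target.

\begin{proposition}\label{prop:cause}
Under intervention~\eqref{eq:cause},
\[
\da=K\dc+\|s_Y-s_Y^*\|^2\ \ge\ K\dc .
\]
\end{proposition}

The factor $K$ is attained whenever the law of $Y$ does not move, for instance when $X$ and $Y$ are independent.

\paragraph{Intervention on the effect.}
Here the outcome depends on the new score $s_Y^*$.

\begin{proposition}\label{prop:effect}
Under intervention~\eqref{eq:effect},
\begin{equation}\label{eq:ball}
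\Delta=(K-1)\left(\|s_Y^*-c\|^2-R^2\right),\qquad c=\frac{Km-s_Y}{K-1},
\end{equation}
where
\begin{align}
(K-1)R^2&=K\|n-s_X\|^2+(K-1)\|c\|^2+\|s_Y\|^2-K\|m\|^2\label{eq:R1}\\
&=K\|n-s_X\|^2+\frac{K}{K-1}\|m-s_Y\|^2.\label{eq:R2}
\end{align}
Moreover, $\|n-s_X\|^2=K\Var[A]$.
\end{proposition}

So the causal model is closer when $s_Y^*$ lies in the open ball of center $c$ and radius $R$, and the anticausal model is closer when $s_Y^*$ lies outside the closed ball.

\paragraph{Size of the radius.}
Formula~\eqref{eq:R1} is the exact radius of \citet{lepriol}, which they summarize as $R^2\approx K\Var[A]$.
Formula~\eqref{eq:R2} gives the error of that approximation:
\[
R^2-K\Var[A]=\frac{K\Var[A]}{K-1}+\frac{K\|m-s_Y\|^2}{(K-1)^2}\ \ge 0 .
\]
As $K$ grows, the relative error tends to zero exactly when $\|m-s_Y\|^2=o(K^2\Var[A])$.

\section{MULTIVARIATE NORMAL VARIABLES}

Let $\Nat(\eta,\Lambda)$ be the normal law with density proportional to $\exp(\eta^\top z-\frac12z^\top\Lambda z)$, where $\Lambda$ is symmetric and positive definite.
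For a nondegenerate jointly normal pair, the two models are
\begin{align*}
X&\sim\Nat(\eta_X,\Lambda_X), & Y|X&\sim\Nat(BX+b,\Lambda_{Y|X}) &&\text{(causal)},\\
Y&\sim\Nat(\eta_Y,\Lambda_Y), & X|Y&\sim\Nat(CY+d,\Lambda_{X|Y}) &&\text{(anticausal)}.
\end{align*}
Each model has five parameter blocks, and matrices are measured in Frobenius norm.
The following result is proved in Appendix~\ref{app:normal}.

\begin{proposition}\label{prop:normal}
If $p$ and $p^*$ are nondegenerate normal laws related by~\eqref{eq:cause}, then
\[
\da=\dc+\|\eta_Y-\eta_Y^*\|^2+\|\Lambda_Y-\Lambda_Y^*\|_F^2\ \ge\ \dc .
\]
\end{proposition}

\section*{Conclusion}

The causal and anticausal models read the same table of log-likelihood ratios, one by rows and the other by columns.
With the formula for a variance, this accounts for both the factor $K$ and the ball found by \citet{lepriol}.
Like theirs, our statements concern parameter distances, and hence upper bounds on the adaptation error.
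It would be interesting to know whether a similar count compares two orderings of many variables, where the marginals of intermediate groups of variables also enter.

\appendix

\section{CATEGORICAL ANALYSIS}\label{app:cat}

We first compare the distances for arbitrary positive $p$ and $p^*$, and then substitute the two interventions.

\subsection{Rows and Columns}

\begin{lemma}\label{lem}
Let $D(x,y)$ equal $\log\bigl(p(x,y)/p^*(x,y)\bigr)$ up to an additive constant.
Let $u(x)=\frac1K\sum_yD(x,y)$ and $v(y)=\frac1K\sum_xD(x,y)$ be its row and column means. Then
\[
\boxed{\Delta=\|s_X-s_X^*\|^2-\|s_Y-s_Y^*\|^2+K\|v\|^2-K\|u\|^2.}
\]
\end{lemma}

\begin{proof}
Since $p(x,y)=p(x)p(y|x)$, and likewise for $p^*$, the row $D(x,\cdot)$ differs from $\log p(\cdot|x)-\log p^*(\cdot|x)$ by a constant vector. The same holds with $x$ and $y$ exchanged. Hence
\begin{equation}\label{eq:rows}
D(x,\cdot)^\circ=s_{Y|x}-s^*_{Y|x},\qquad D(\cdot,y)^\circ=s_{X|y}-s^*_{X|y}.
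\end{equation}
Applying~\eqref{eq:var} to each row and to each column gives
\begin{align*}
\dc&=\|s_X-s_X^*\|^2+\sum_{x,y}D(x,y)^2-K\|u\|^2,\\
\da&=\|s_Y-s_Y^*\|^2+\sum_{x,y}D(x,y)^2-K\|v\|^2.
\end{align*}
Subtract the second line from the first.
\end{proof}

\subsection{Intervention on the Cause}

\begin{proof}[Proof of Proposition~\ref{prop:cause}]
The likelihood ratio is $p(x)/p^*(x)$, so we may take $D(x,y)=s_x-s_x^*$.
Then $u=s_X-s_X^*$ and $v=0$.
The causal conditionals do not move, so $\dc=\|u\|^2$.
Lemma~\ref{lem} now reads $\dc-\da=\dc-\|s_Y-s_Y^*\|^2-K\dc$, which is the claim.
\end{proof}

\subsection{Intervention on the Effect}

\begin{proof}[Proof of Proposition~\ref{prop:effect}]
The likelihood ratio is $p(y|x)/p^*(y)$, so we may take $D(x,y)=s_{y|x}-s_y^*-A^\circ(x)$.
The scores and $A^\circ$ have mean zero, so $u=-A^\circ$ and $v=m-s_Y^*$.
As $s_X^*=s_X$, Lemma~\ref{lem} reads
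\[
\Delta=K\|s_Y^*-m\|^2-\|s_Y^*-s_Y\|^2-K\|A^\circ\|^2 .
\]
Completing the square in $s_Y^*$, with $(K-1)c=Km-s_Y$, gives
\[
\Delta=(K-1)\|s_Y^*-c\|^2-\Bigl(K\|A^\circ\|^2+(K-1)\|c\|^2+\|s_Y\|^2-K\|m\|^2\Bigr).
\]

It remains to write the radius in the stated forms.
Since $s^*_{X|y}=s_X$, averaging the second equality of~\eqref{eq:rows} over $y$ gives $n-s_X=u^\circ=-A^\circ$.
Thus $\|n-s_X\|^2=\|A^\circ\|^2=K\Var[A]$, and \eqref{eq:ball} holds with the radius~\eqref{eq:R1}.
Finally, \eqref{eq:R2} follows on dividing by $K-1$ the identity
\[
\|Km-s_Y\|^2+(K-1)\bigl(\|s_Y\|^2-K\|m\|^2\bigr)=K\|m-s_Y\|^2,
\]
both sides of which expand to $K\|m\|^2-2K\langle m,s_Y\rangle+K\|s_Y\|^2$.
\end{proof}

\section{NORMAL ANALYSIS}\label{app:normal}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
Under~\eqref{eq:cause} the likelihood ratio is $p(x)/p^*(x)$. Factoring it in the anticausal order gives
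\[
\log\frac{p(y)}{p^*(y)}+\log\frac{p(x|y)}{p^*(x|y)}=\log\frac{p(x)}{p^*(x)} .
\]
For fixed $y$, both sides are polynomials of degree at most two in $x$. Their quadratic and linear parts agree:
\[
\Lambda_{X|Y}-\Lambda^*_{X|Y}=\Lambda_X-\Lambda_X^*,\qquad (C-C^*)y+d-d^*=\eta_X-\eta_X^* .
\]
This holds for all $y$, so $d-d^*=\eta_X-\eta_X^*$ and $C=C^*$.
The anticausal conditional therefore contributes $\|\eta_X-\eta_X^*\|^2+\|\Lambda_X-\Lambda_X^*\|_F^2$ to $\da$.
This equals $\dc$, because the causal conditional does not move.
The marginal of $Y$ contributes the two remaining terms.
\end{proof}

\end{document}
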